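\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ee}{\mathcal E}
\newcommand{\Gg}{\mathcal G}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Feature learning induced by regularisation towards the initialisation, with an application to PAC-Bayesian training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A penalty on the distance from the initialisation is generally expected to keep a wide network \textit{lazy}. We prove that it can have the opposite effect. For a shallow network trained by gradient flow on high-dimensional single-index data, we reduce the training to two scalar differential equations, which remain valid after the neural tangent kernel (NTK) approximation has failed. The network learns the affine part of the target, as the NTK does, and a soft-thresholded version of the quadratic part, which the NTK cannot learn. The penalty lowers the threshold by a factor that diverges with the dimension. As a result, there are widths at which the unregularised network never improves on its NTK and fails at phase retrieval, while the same network, trained on a PAC-Bayes bound, solves the problem and certifies that it has done so.
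\end{abstract}

\section{Introduction}\label{sec:intro}
Since the work of \citet{jacot18}, wide networks have often been studied through their linearisation at the initial weights. This is accurate in the lazy regime \citep{chizat19}, where training amounts to a kernel method. The statistical cost of laziness is well understood. With a number $m$ of samples between $d$ and $d^2$, drawn from a sphere in dimension $d$, the NTK learns the affine part of the target and merely memorises the rest \citep{ghorbani21,montanari22}.

Many training objectives penalise the squared distance from the initialisation. This term is used against label noise \citep{hu20}, and it is the relative entropy in the PAC-Bayes bounds optimised by \citet{dziugaite17} and \citet{clerico23wide}. \citet{clericoguedj23} showed that, for a fixed dataset and infinite width, it adds a linear damping to the NTK dynamics. Their guiding intuition is that pulling the weights back can only help the linearisation, and they called for a closer study of the networks that such generalisation-driven objectives produce. If the intuition held in general, then training an otherwise lazy network on such a bound would just be kernel ridge regression.

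We show that this is not so. We let the width $n$, the sample size and the dimension grow together, and we solve the gradient flow of a one-hidden-layer network with a general smooth activation on single-index data. The ratio $\mu=m/(d\sqrt n)$ decides the outcome. Without regularisation, the hidden direction is learnt beyond the affine level when $\mu$ exceeds an explicit multiple of $\log d$. With regularisation, this happens as soon as $\mu$ exceeds an explicit constant. Between the two thresholds, \emph{the regulariser is what makes the network leave the kernel regime}. It prevents the residuals from vanishing, and the remaining residuals push the neurons along the hidden direction more strongly than the penalty pulls them back. We determine both thresholds, the function that is learnt, and the time at which it appears.

The closest precedent is an observation of \citet{woodworth20} on diagonal linear networks: as the initial scale decreases, the interpolator nearest to the initialisation approaches the $\ell^1$ solution faster than the one selected by gradient flow. \citet{whittle26} also note that the two differ in feature-learning parametrisations. Weight decay, which pulls the weights to zero and so erases the initialisation, is known to drive networks out of the kernel regime \citep{wei19,lyu24,pracher26}. Second-order terms of the network were exploited by \citet{bai20}, who remove the linear term by randomisation, and by \citet{nichani22}, who use purpose-built regularisers and perturbed gradient descent. Our result concerns the unmodified flow. For a bounded number of neurons and $m\asymp d$, \citet{montanari26} locate an instability of the Hessian after a bounded time, leaving open its effect on logarithmic time scales. We follow an instability of this kind to saturation, in a different regime. Finally, logarithmic escape times are familiar from single-index models \citep{benarous21}, and our use of leave-one-out trajectories follows \citet{chen19}.

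\paragraph{Outline.} Section~\ref{sec:notation} fixes the setting. We describe the unregularised flow in Section~\ref{sec:unreg}, and the regularised one in Section~\ref{sec:reg}, where we also give the equations that govern both. Section~\ref{sec:example} treats phase retrieval and Section~\ref{sec:pacbayes} turns to PAC-Bayesian training. Section~\ref{sec:conclusion} lists some open questions. The longer proofs are in Appendix~\ref{app}.

\section{Setting and notation}\label{sec:notation}
The input $x$ is uniform on the unit sphere of $\R^d$. For an unknown unit vector $u$, we set $\xi=\sqrt d\,u\cdot x$ and $q=\xi^2-1$. The conditional law of the label $y$ given $x$ depends only on $\xi$, and $|y|\le C_0(1+\xi^2)$ for a constant $C_0$. We decompose
$$y=b_0+b_1\xi+b\,q+h\,,$$
where $h$ is uncorrelated with $1$, $\xi$ and $q$. Thus $h$ collects the noise and the higher-order terms, and by symmetry it is uncorrelated with every affine function of $x$. We write
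$$f_\sigma=b_0+b_1\xi+\sigma q\,,$$
so that $f_0$ is the best affine predictor and $f_b$ the best quadratic one. The $L^2$ norm is taken with respect to $x$.

The network has even width $n=2N$ and output
$$F(W;x)=\frac1{\sqrt n}\sum_{j=1}^na_j\,\phi(w_j\cdot x)\,,$$
where $a_j=1$ for $j\le N$ and $a_j=-1$ for $j>N$. We train the matrix $W$ with rows $w_j$. We use the usual symmetric initialisation, where the vectors $w_j(0)=w_{j+N}(0)$, $j\le N$, are independent draws from $\N(0,\Id)$, so that the initial output is zero. The activation is $C^3$, with $\phi'$, $\phi''$, $\phi'''$ bounded. For $Z\sim\N(0,1)$ we let
$$c_1=\E[\phi'(Z)]\,,\qquad c_2=\E[\phi''(Z)]\,,\qquad\theta=\operatorname{Var}\phi'(Z)\,,$$
and we assume $c_1c_2\neq0$, which implies $\theta>0$. Softplus, GELU and SiLU qualify. Changing the sign of $\phi$ or of $y$ just exchanges the two halves of the network, so we take $c_2>0$ and $b\ge0$.

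For an i.i.d.\ sample $s=(x_i,y_i)_{i\le m}$ and $\gamma\ge0$, the objective and the dynamics are
\begin{equation}\label{eq:flow}
\Cc_s(W)=\frac1{2m}\sum_{i=1}^m\big(F(W;x_i)-y_i\big)^2+\frac{\gamma}{2m}\|\Delta W\|^2\,,\qquad\partial_tW=-m\nabla\Cc_s(W)\,.
\end{equation}
Here $\Delta W=W-W(0)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. This is the objective of \citet{clericoguedj23} with $\lambda=\gamma/m$, and the factor $m$ only sets the unit of time. We abbreviate $F(W(t);\cdot)$ to $F_t$.

We let $d\to\infty$ with $\phi$, $C_0$ and $\varepsilon>0$ fixed, and we always assume
\begin{equation}\label{eq:regime}
d^{1+\varepsilon}\le m\le d^{2-\varepsilon}\,,\qquad d^{1+\varepsilon}\le n\le d^{1/\varepsilon}\,.
\end{equation}
Our results are expressed through
$$\mu=\frac{m}{d\sqrt n}\,,\qquad\Lambda=\log\frac d{\sqrt m}\asymp\log d\,.$$

\section{The unregularised dynamics}\label{sec:unreg}
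In the regime \eqref{eq:regime}, regression with the NTK returns $f_0$, up to a vanishing error \citep{ghorbani21,montanari22}. Our first result says when the unregularised network does better, and by how much.

\begin{theorem}\label{thm:unreg}
Let $\gamma=0$ and $\mu=O(\log d)$, and set
$$\tau_0=\frac{\theta\Lambda}{2c_2\mu}\,.$$
With probability tending to one, the flow converges to a network $F_\infty$ that interpolates the sample, and
$$\|F_\infty-f_{(b-\tau_0)_+}\|_{L^2}=o(1)\,.$$
If $b\le\tau_0$, then moreover $\sup_{t\ge1}\|F_t-f_0\|_{L^2}=o(1)$.
\end{theorem}
In particular, when $\mu=o(\log d)$ the network predicts like its NTK, however long it is trained.

\section{The regularised dynamics}\label{sec:reg}
We first describe the effect of a fixed $\gamma>0$. We then give the general dynamics, from which both this result and Theorem~\ref{thm:unreg} follow.

\subsection{A lower threshold for feature learning}
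\begin{theorem}\label{thm:reg}
Fix $\gamma>0$, let $\mu=O(\log d)$, and set
$$\tau=\frac{\theta+\gamma}{2c_2\mu}\,.$$
There is $c>0$, depending only on $\varepsilon$, such that the following hold with probability tending to one.
\begin{enumerate}
\item[(i)] Uniformly for $\log^2d\le t\le d^c$,
$$\|F_t-f_{(b-\tau)_+}\|_{L^2}=o(1)\,.$$
If $\liminf(\tau-b)>0$, this holds uniformly for all $t\ge\log^2d$.
\item[(ii)] Suppose that $b$ and $\tau$ converge, with $\lim b>\lim\tau>0$, and let
$$t_\star=\frac{\Lambda}{\gamma(b/\tau-1)}\,.$$
For every fixed $a\in(0,1)$, we have $\|F_t-f_0\|_{L^2}=o(1)$ uniformly for $1\le t\le(1-a)t_\star$, and $\|F_t-f_{b-\tau}\|_{L^2}=o(1)$ uniformly for $(1+a)t_\star\le t\le d^c$.
\end{enumerate}
\end{theorem}
The ratio $\tau_0/\tau$ is of order $\log d$ for every fixed $\gamma>0$, however small. For $\tau<b\le\tau_0$, only the regularised network leaves the kernel regime. In the setting of (ii), it first settles at the NTK prediction, and then moves abruptly to a better one.

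\subsection{General dynamics}
Let $\kappa=c_2\sqrt n/(4d)=c_2m/(4\mu d^2)$. Define $A(t)$ and $P(t)$ by $A(0)=0$, $P(0)=1$ and
\begin{equation}\label{eq:ode}
\begin{aligned}
&\partial_tA=\rho-\gamma A\,,\qquad&&\partial_tP=\zeta P-\gamma(P-1)\,,\\
&\text{where}\quad\sigma=\kappa(P^2-1)\,,\qquad&&\rho=b-\sigma-\theta A\,,\qquad\zeta=2c_2\mu\rho\,.
\end{aligned}
\end{equation}
The network can fit the term $bq$ in two ways. It can memorise it, which contributes $\theta Aq$ on the training points and nothing elsewhere. It can also multiply by $P$ the component along $u$ of the neurons with $a_j=1$, which contributes $\sigma q$ everywhere. The term $h$ can only be memorised, and for it we set $A_h=(1-e^{-(\theta+\gamma)t})/(\theta+\gamma)$ and $\rho_h=1-\theta A_h$.

\begin{theorem}\label{thm:main}
There is $c>0$, depending only on $\varepsilon$, with the following property. If $d$ is large enough, $\mu\le d^c$ and $0\le\gamma\le d^c$, then with probability at least $1-d^{-c}$ the quantities
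\begin{gather*}
\|F_t-f_{\sigma(t)}\|_{L^2}\,,\qquad\frac1m\sum_{i=1}^m\big(y_i-F_t(x_i)-\rho_hh_i-\rho q_i\big)^2\,,\\
\Big|\frac{\|\Delta W\|^2}m-\theta\big(A_h^2\,\E[h^2]+2A^2\big)-\frac{n(P-1)^2}{2m}\Big|\,,\qquad\max_j\frac{\|\Delta w_j\|}{\sqrt d}
\end{gather*}
are at most $d^{-c}$ for all $t\in[1,d^c]$.
\end{theorem}
The proof occupies Appendices~\ref{app:prelim}--\ref{app:main}. By the last estimate, every neuron moves by a vanishing fraction of its norm, even when the NTK prediction is wrong. To reach later times we use the next result, proved in Appendix~\ref{app:late}.

\begin{prop}\label{prop:late}
Let $\mu=O(\log d)$. Assume that $\gamma=0$, or that $\gamma>0$ is fixed and $\liminf(\tau-b)>0$. With probability tending to one, $W(t)$ converges and $\sup_{t\ge d^c}\|F_t-F_{d^c}\|_{L^2}=o(1)$. If $\gamma=0$, the limit interpolates the sample.
\end{prop}

The two thresholds can be read off \eqref{eq:ode}. To make $\sigma$ visible, $P$ must grow to about $e^\Lambda$. For $\gamma=0$ the residual dies out and $P\le e^{2c_2\mu b/\theta}$. For $\gamma>0$ the rate $\zeta$ settles at $\gamma b/\tau$, and it exceeds the restoring rate $\gamma$ when $b>\tau$. We now make this precise.

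\begin{lemma}\label{lem:ode}
For all $t\geq0$ we have $\rho\ge0$, $A\ge0$ and $P\ge1$, and hence $0\le\sigma\le b$. Moreover, there is $t_p\in[0,\infty]$ such that $\partial_tP\ge0$ and $0\le\partial_tA\le be^{-\theta t}$ up to time $t_p$, while $A$ and $P$ are both monotone after $t_p$.
\end{lemma}
\begin{proof}
If $b=0$ the solution is constant, so let $b>0$. We have
$$\partial_t\rho=-(\theta+4\kappa c_2\mu P^2)\rho+\gamma\big(\theta A+2\kappa P(P-1)\big)\,,$$
so the vector field never points out of the compact set $\{\rho\ge0,A\ge0,P\ge1\}$. Next, $X=\partial_tP$ and $Y=\partial_tA$ start positive, with $Y(0)=b$, and for some continuous $k$ they solve
$$\partial_tX=k(t)X-2c_2\mu\theta P\,Y\,,\qquad\partial_tY=-2\kappa P\,X-(\theta+\gamma)Y\,.$$
The off-diagonal coefficients are negative, so the quadrants $\{X\ge0\ge Y\}$ and $\{X\le0\le Y\}$ are invariant. It suffices to take for $t_p$ the first zero of $XY$.
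\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unreg}]
Here $\rho\le be^{-\theta t}$ and $P=e^{2c_2\mu A}$. So $\sigma$ increases exponentially fast to a limit $\sigma_\infty$, which solves
$$b-\sigma_\infty=\frac{\theta}{4c_2\mu}\log\Big(1+\frac{4\mu\sigma_\infty d^2}{c_2m}\Big)\,.$$
The right-hand side is at most $\tau_0(1+o(1))$, which gives $\sigma_\infty\ge(b-\tau_0)_+-o(1)$. If $\mu\le1$, then $\sigma_\infty=O(\kappa\mu)=o(1)$. Hence, along any subsequence on which $\sigma_\infty$ stays away from zero, we have $1\le\mu=O(\log d)$, and the right-hand side equals $\tau_0(1+o(1))$. Thus $\sigma_\infty=(b-\tau_0)_++o(1)$, and we conclude by Theorem~\ref{thm:main} and Proposition~\ref{prop:late}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Again it is enough to study $\sigma$. Call a sequence of times \textit{quiet} if $(1+\mu)|\partial_tA|+|\partial_t\log P|\to0$ along it, as $d\to\infty$. At quiet times, \eqref{eq:ode} gives
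\begin{equation}\label{eq:quiet}
(b-\sigma)/\tau=2c_2\mu A+o(1)=1-1/P+o(1)\,,
\end{equation}
so that $\sigma\ge(b-\tau)_+-o(1)$. If $4c_2\mu b\le\gamma$, then $P-1\le4c_2\mu b/\gamma$ at all times and $\sigma=O(\kappa\mu)=o(1)$. So, along any subsequence on which $\sigma$ stays away from zero, $\mu$ is bounded below, $\kappa\to0$ and $P\to\infty$. Then \eqref{eq:quiet} shows that $\sigma=(b-\tau)_++o(1)$ at quiet times.

The same holds at every time between two quiet times $t'\le t''$, provided that $(1+\mu)e^{-\theta t'}\to0$. Indeed, by Lemma~\ref{lem:ode}, either $\sigma$ is monotone on $[t',t'']$, or it has a single turning point $t_p$ there, which is itself quiet. The total variations of $A$ and $\log P$ are $O(1)$ and $O(\log d)$, so every interval of length $\frac12\log^2d$ contains a quiet time. Choosing $t'\in[t/2,t]$ and $t''\in[t,2t]$ proves (i).

For (ii), fix a small $\sigma_0>0$ and let $t_0$ be the first time at which $\sigma=\sigma_0$. Before $t_0$, the equation $\partial_tA=b-\sigma-(\theta+\gamma)A$ gives $\zeta=\gamma b/\tau+O(\sigma_0+e^{-\theta t})$, and so
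$$\log P=\big(\gamma(b/\tau-1)+O(\sigma_0)\big)t+O(1)\,.$$
Since $\log P(t_0)=\Lambda+O(1)$, we get $t_0/t_\star=1+O(\sigma_0)+o(1)$. This gives the first claim, as $\sigma_0$ is arbitrary. On $[t_0,\log^2d]$ we have $\sigma_0\le\sigma\le b$, by (i) and Lemma~\ref{lem:ode}, so $\log P$ has variation $O(1)$ there. As $\mu$ is bounded, $[t_0,t_0+at_\star/2]$ contains a quiet time, and the second claim follows.
\end{proof}

\section{The example of phase retrieval}\label{sec:example}
Let $y=\xi^2$, so that $b_0=b=1$, $b_1=0$ and $h=0$. Take $m\asymp d^k$ with $3/2<k<2$. The NTK predicts the constant $1$, whose risk is $\E[q^2]=2+o(1)$. Define
$$n_0=\Big(\frac{2c_2m}{\theta\Lambda d}\Big)^2\,,\qquad n_\gamma=\Big(\frac{2c_2m}{(\theta+\gamma)d}\Big)^2\quad(\gamma>0)\,.$$
For polynomial widths with $n/n_0$ bounded below, Theorems~\ref{thm:unreg} and~\ref{thm:reg} give
$$\E\big[(F_t(x)-y)^2\big]=2\min\Big(1,\frac n{n_\gamma}\Big)+o(1)\,,$$
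at $t=\infty$ if $\gamma=0$, and for $\log^2d\le t\le d^c$ if $\gamma>0$. The ratio $n_\gamma/n_0$ is of order $\log^2d$. In the window
\begin{equation}\label{eq:window}
\Big(\frac m{d\log d}\Big)^2\ll n\ll\Big(\frac md\Big)^2\,,
\end{equation}
the unregularised network interpolates the data and never beats a constant, while the risk of the regularised one tends to zero.

\section{An application to PAC-Bayesian training}\label{sec:pacbayes}
The mean of a shallow network with Gaussian weights is a deterministic network with a smoothed activation \citep{clerico23wide,clericoguedj23}. Accordingly, let $\phi(v)=\E[\phi_0(v+Z)]$ with $\phi_0$ $1$-Lipschitz, still assuming $c_1c_2\neq0$. For the ReLU one finds $c_1=1/2$, $c_2=1/(2\sqrt\pi)$ and $\theta=1/12$.

For $\beta\in(0,1]$, consider the stochastic network $\widetilde F$ with activation $v\mapsto\E[\phi_0(v+\sqrt{1-\beta}Z)]$ and weights drawn from $Q=\N(W,\beta\,\Id)$. Its output has mean $F(W;x)$ and variance at most $\beta$. We take the prior $\N(W(0),\beta\,\Id)$, so that $\mathrm{KL}=\|\Delta W\|^2/(2\beta)$. For a loss in $[0,1]$, Theorem~2 of \citet{mcallester13} states that, with probability at least $1-1/m$, the population loss of every posterior is at most twice its empirical loss plus $2(\mathrm{KL}+\log m)/m$. Hence, for all $W$ simultaneously,
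\begin{equation}\label{eq:pac}
\E\big[1\wedge(\widetilde F(x)-y)^2\big]\le\mathcal B_\beta(W)=\frac2m\sum_{i=1}^m\big(F(W;x_i)-y_i\big)^2+\frac{\|\Delta W\|^2}{\beta m}+2\beta+\frac{2\log m}m\,.
\end{equation}
Up to an additive constant, $\mathcal B_\beta=4\Cc_s$ with $\gamma=1/(2\beta)$. Training on this bound is therefore the flow \eqref{eq:flow}, and Theorem~\ref{thm:reg} describes what it learns. The bound also extends the separation of Section~\ref{sec:example} to all times.

\begin{corollary}\label{cor:pac}
Consider phase retrieval in the window \eqref{eq:window}, and fix $\gamma>0$ and $\beta\in(0,1]$. With probability tending to one,
$$\sup_{t\ge\log^2d}\mathcal B_\beta(W(t))\le2\beta+o(1)\,,\qquad\sup_{t\ge\log^2d}\E\big[1\wedge(F_t(x)-y)^2\big]=o(1)\,.$$
For $\gamma=0$, instead, the last expectation tends to $\E[1\wedge(Z^2-1)^2]>0$, uniformly in $t\ge1$.
\end{corollary}
\begin{proof}
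In the window, $\mu\to\infty$ and $\tau\to0$. At $t=\log^2d$ we thus have $\rho+\theta A=b-\sigma=o(1)$, while $n(P-1)^2/m\le4\sigma/(c_2\mu)=o(1)$. By Theorem~\ref{thm:main}, $\Cc_s=o(1)$ at this time, and hence at all later times. This gives the first claim. By the variance bound, $\E[1\wedge(F_t(x)-y)^2]\le2\mathcal B_\beta(W(t))+2\beta$. The second claim follows because $\beta$ can be taken arbitrarily small for the same $\gamma$. The last one is Theorem~\ref{thm:unreg}, since $\tau_0\to\infty$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We obtained closed equations for the regularised training of a wide network that hold on both sides of the transition out of the kernel regime. They show that a penalty towards the initialisation can cause feature learning, and that training on a PAC-Bayes bound can succeed where ordinary training of the same network fails.

Our analysis covers one hidden layer with fixed output weights, and one hidden direction. In this setting the advantage of the regulariser is a factor of order $\log^2d$ in the width. For $\gamma>0$ and $b\ge\tau$, we identify the predictor only up to time $d^c$. After that we have the risk bound of Corollary~\ref{cor:pac} for phase retrieval, but we do not determine the limit. It would be interesting to know whether depth, or several directions learnt in succession, can make the advantage polynomial.

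\appendix
\section{Appendix}\label{app}
We build an approximate solution of \eqref{eq:flow} from \eqref{eq:ode}, and show that the true flow follows it. The difficulty is that perturbations can be amplified by the factor $P$, a power of $d$, which is too much for a direct Gr\"onwall argument. We get around this by comparing the flow with copies of itself from which one datapoint, or one pair of neurons, has been removed.

\subsection{Conventions and concentration estimates}\label{app:prelim}
Let $L=d^c$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le L^CY$ for large $d$, where the exponent $C$ is an absolute constant. Thus $\mu$, $\gamma$, $\log d$ and all times $t\le L$ are $\prec1$. Set
$$\eta=\max\Big(\frac{\sqrt m}d,\sqrt{\frac dm},\sqrt{\frac dn}\Big)\,,\qquad\delta=\eta^{1/4}\,,\qquad\nu=\sqrt{\frac m{nd}}\,.$$
We will use without comment that
$$d^{-1/4}\le\eta\le d^{-\varepsilon/2}\,,\quad\frac md+\sqrt d\le2\eta\sqrt m\,,\quad\sqrt{\frac md}\le\sqrt d\le\eta\sqrt n\,,\quad\sqrt n\,\nu^2=\mu\,,\quad\nu\prec\eta\,.$$
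We choose $c$ so small that $L^C\delta\le L^{-1}$ for each of the finitely many exponents $C$ below. An event holds \textit{with overwhelming probability} (w.o.p.) if it fails with probability $O(d^{-k})$ for every $k$. We intersect polynomially many such events, and boundedly many events on which a non-negative variable is at most $L^2$ times its mean. The intersection has probability at least $1-d^{-c}$, and all the statements below refer to it.

We use the standard concentration inequalities in \citet{vershynin18}. In particular, if $B\succeq0$ is independent of $x$, then $x^\top Bx\prec\tr B/d$ w.o.p. We also use the matrix Chernoff bounds \citep[Theorems 5.1.1 and 7.2.1]{tropp15}. If $Y$ is a sum of independent positive semi-definite $k\times k$ matrices of norm at most $R$, and $M_-\Id\preceq\E Y\preceq M_+\Id$, then
\begin{equation}\label{eq:chernoff}
\E\|Y\|_\op=O\Big(M_++R\log\Big(2+\frac{\tr\E Y}{M_+}\Big)\Big)\,,\qquad\mathbb P\Big(\lambda_{\min}(Y)\le\frac{M_-}2\Big)\le ke^{-M_-/(8R)}\,.
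\end{equation}
The first bound extends to trace-class operators by finite-rank truncation.

Write $w_j^0=w_j(0)=z_ju+w_j^\perp$, with $w_j^\perp\perp u$. We identify a function with the vector of its values on the sample, and we let $J(W)$ be the Jacobian of $W\mapsto F(W)\in\R^m$. With $r=y-F(W)$, the flow reads
\begin{equation}\label{eq:W}
\partial_tW=J(W)^\top r-\gamma\Delta W\,.
\end{equation}
For $e\in\R^m$, row $j$ of $J(W)^\top e$ is $a_j\nabla G_e(w_j)$, where $G_e(w)=n^{-1/2}\sum_ie_i\phi(w\cdot x_i)$. As \eqref{eq:W} is a gradient flow,
\begin{equation}\label{eq:energy}
\|r\|\le\|y\|\prec\sqrt m\,,\qquad\int_0^\infty\|\partial_tW\|^2\le\tfrac12\|y\|^2\,,\qquad\sup_{t\le L}\|\Delta W\|\prec\sqrt m\,.
\end{equation}
Finally, let $\chi(w)=d^{-1/2}\big(|u\cdot w|+\big|\|w^\perp\|-\sqrt d\big|\big)$, so that $\chi(w_j^0)\prec d^{-1/2}$ for all $j$. The first lemma involves only the data.

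\begin{lemma}\label{lem:data}
\begin{enumerate}
\item[(a)] We have $\|\sum_ix_ix_i^\top\|_\op\prec m/d$. For all $e\in\R^m$, $w\in\R^d$ and $U,M\in\R^{n\times d}$,
\begin{gather}
\|\nabla G_e(w)\|\prec\nu\|e\|\,,\qquad\|\nabla^2G_e(w)\|_\op\prec\frac{\|e\|_\infty}{\sqrt n}+\frac{\mu\|e\|}{\sqrt m}\,,\label{eq:generic}\\
\Big(\frac1n\sum_i\|Ux_i\|^2\|Mx_i\|^2\Big)^{1/2}\prec\|M\|\Big(\max_i\frac{\|Ux_i\|}{\sqrt n}+\frac{\mu\|U\|}{\sqrt m}\Big)\,.\label{eq:quad}
\end{gather}
\item[(b)] Every affine function $f$ satisfies $\|f\|^2\ge\frac m2\|f\|_{L^2}^2$. Let $\hat e$ denote the projection of $e\in\R^m$ on the orthogonal complement of the affine functions. Then $\|h-\hat h\|+\|q-\hat q\|\prec\sqrt d$.
\item[(c)] For all $w$ with $\chi(w)\le1/2$,
$$\|\nabla^2G_{\hat h}(w)\|_\op+\|\nabla^2G_{\hat q}(w)-2c_2\mu\,uu^\top\|_\op+\Big\|\frac{\nabla G_\xi(w)}{\mu\sqrt d}-c_1u\Big\|\prec\eta+\chi(w)\,.$$
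\end{enumerate}
\end{lemma}
\begin{proof}
The first claims of (a) and (b) are the usual singular value bounds for matrices with independent isotropic sub-Gaussian rows. The same bounds and a union bound give $\|\sum_{i\in I}x_ix_i^\top\|_\op=O(\log d)$ for all sets $I$ of at most $d$ indices. Sorting the $|e_i|$ in decreasing order and cutting them in blocks of size $d$, we get
$$\Big\|\sum_i|e_i|x_ix_i^\top\Big\|_\op\prec\|e\|_\infty+\|e\|_1/d\,.$$
These facts imply \eqref{eq:generic}, and the choice $e_i=\|Ux_i\|^2$ gives \eqref{eq:quad}. For $f\in\{h,q\}$, the vector $\sum_if_i\,(1,\sqrt d\,x_i)$ is centred, with second moment $O(md)$. This completes (b).

For (c), write $\sqrt d\,x=\xi u+\sqrt{d-\xi^2}\,Z'/\|Z'\|$, where $Z'$ is a standard Gaussian vector in $u^\perp$, independent of $(\xi,y)$. Let $v$ be a unit vector. With errors measured in any $L^k$,
$$w\cdot x=\frac{w^\perp\cdot Z'}{\|w^\perp\|}+O\big(\chi(w)+d^{-1/2}\big)\,,\qquad\sqrt d\,v\cdot x=(v\cdot u)\xi+v\cdot Z'+O(d^{-1/2})\,.$$
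By independence, up to errors $O(\chi(w)+d^{-1/2})$ we obtain
\begin{equation}\label{eq:pop}
\sqrt d\,\E[f\phi'(w\cdot x)\,v\cdot x]\simeq c_1(v\cdot u)\E[f\xi]\,,\qquad d\,\E[f\phi''(w\cdot x)(v\cdot x)^2]\simeq c_2(v\cdot u)^2\E[f\xi^2]\,,
\end{equation}
the first for $f\in\{h,q,\xi\}$ and the second for $f\in\{h,q\}$. Here $\E[h\xi^2]=0$ and $\E[q\xi^2]=2+O(1/d)$. Truncating $f$ at level $L$ changes nothing on the sample w.o.p., and changes the expectations negligibly. The variables in \eqref{eq:pop} then have sub-exponential norm $O(L)$. Bernstein's inequality, on a polynomially fine net of $e^{O(d\log d)}$ pairs $(v,w)$, shows that their sample means are uniformly within $O_\prec(\sqrt{d/m})$ of their expectations. Finally, by (b) and \eqref{eq:generic}, replacing $f$ by $\hat f$ changes the Hessian by $O_\prec(\eta)$.
\end{proof}

Let $\psi(w,\cdot)$ be the component of $x\mapsto\phi'(w\cdot x)x$ that is orthogonal in $L^2$ to the affine functions. It is uniformly bounded. Let $J_0=J(W(0))$, and define
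$$(J_>U)(x)=\frac1{\sqrt n}\sum_ja_j\,\psi(w_j^0,x)\cdot U_j\,,\qquad g_f(w)=\sum_if_i\,\psi(w,x_i)\,.$$
Note that $J_0U-J_>U$ is an affine function of $x$.

\begin{lemma}\label{lem:features}
Let $f\in\{h,q\}$, and let $x$ be either one of the $x_i$ or an independent test point.
\begin{enumerate}
\item[(a)] For all $U$, we have $\|J_>U\|_{L^2}\prec\eta\|U\|/\sqrt m$ and, on the sample, $\|J_>U\|\prec\|U\|$.
\item[(b)] For every $j$, w.o.p.,
\begin{gather*}
\|g_f(w_j^0)\|\prec\sqrt m\,,\qquad|u\cdot g_f(w_j^0)|\prec m/d\,,\qquad|x\cdot g_f(w_j^0)|\prec\sqrt{m/d}\,,\\
|x\cdot(g_f(w_j^0)-g_f(w_j^\perp))|\prec\eta\sqrt{m/d}\,.
\end{gather*}
\item[(c)] Up to an error with second moment $O_\prec(\eta^2)$, the average $\frac1N\sum_{j\le N}\phi'(w_j^0\cdot x)\,x\cdot g_f(w_j^0)$ equals $\theta f_i$ if $x=x_i$, and $0$ if $x$ is a test point.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $T_j$ be the operator on $L^2$ with kernel $\psi(w_j^0,x)\cdot\psi(w_j^0,x')$. It has norm $O(1/d)$ and trace $O(1)$. Its mean $T$ is rotation invariant and vanishes on affine functions. The non-zero eigenvalues of $T$ thus belong to spherical harmonics of degree at least two, and have multiplicity at least $d^2/4$. Hence $\|T\|_\op+\tr T^2=O(d^{-2})$. By \eqref{eq:chernoff},
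$$\Big\|\frac1N\sum_{j\le N}T_j\Big\|_\op\prec\frac1{d^2}+\frac1{nd}\prec\frac{\eta^2}m\,,$$
which is the first claim. Given $W(0)$, the $m$ rows of $J_>$ are independent and bounded, and their second moment has the norm just estimated. So \eqref{eq:chernoff} also gives the second claim.

(b) Let $w$ be $w_j^0$ or $w_j^\perp$, and condition on it. The mean of $g_f(w)$ is $m\,\E[f\phi'(w\cdot x)x]$, which is $O_\prec(m/d)$ by \eqref{eq:pop}. For a fixed unit vector $v$, every $L^k$ norm of $v\cdot\psi(w,\cdot)$ is $O(d^{-1/2})$. By Rosenthal's inequality, $v\cdot g_f(w)$ is within $O_\prec(\sqrt{m/d})$ of its mean w.o.p. This gives the first two bounds. For $\psi(w_j^0,\cdot)-\psi(w_j^\perp,\cdot)$ the $L^k$ bounds gain a factor $|z_j|/\sqrt d$, so $\|g_f(w_j^0)-g_f(w_j^\perp)\|\prec m/d$. The last two bounds follow because, after removing at most one term of size $O_\prec(1)$, the sums are independent of $x$.

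(c) Given the inputs and labels, the terms are i.i.d. By (b), the conditional variance of their average has expectation $O_\prec(\nu^2)$. The conditional mean is $\sum_kT(x,x_k)f_k$, where we write $T$ also for the kernel of $T$. The terms with $x_k\ne x$ contribute a second moment $O(m\tr T^2+m^2\|T\|_\op^2)=O(\eta^2)$. It remains to compute $T(x,x)=\tr T$. The NTK
$$\Theta(x,x')=(x\cdot x')\,\E_w[\phi'(w\cdot x)\phi'(w\cdot x')]=c_1^2\,x\cdot x'+O\big((x\cdot x')^2\big)$$
has trace $c_1^2+\theta$. Its restriction to affine functions has trace $\E[\Theta]+d\,\E[\Theta\;x\cdot x']=c_1^2+O(d^{-1/2})$. Hence $\tr T=\theta+O(d^{-1/2})$.
\end{proof}

\subsection{An approximate solution}
We first record some consequences of Lemma~\ref{lem:ode}. Let $P_*=\max_{t\le L}P$. From \eqref{eq:ode}, $P_*-1\le2c_2\mu bLP_*$, and so
$$(P_*-1)^2\le2c_2\mu bL(P_*^2-1)\le2c_2\mu b^2L/\kappa=8b^2Lm/n\,.$$
Since $\zeta-\gamma\le\partial_t\log P$, and $P$ first increases and then is monotone, we get for $t\le L$
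\begin{equation}\label{eq:Gamma}
\Gamma(t):=\exp\int_0^t(\zeta-\gamma)_+\le P_*\,,\qquad P_*-1\prec\sqrt{m/n}\,.
\end{equation}
Also $|\partial_t\sigma|\le2\zeta(\sigma+\kappa)+2\gamma\sigma\prec1$, and hence $|\partial_t\rho|\prec1$.

Set $\alpha=A_hh+Aq$ and $\bar r=\rho_h\hat h+\rho\hat q$, and define
$$o(w)=\frac1{\sqrt n}\Big(g_\alpha(w)+\frac{b_0-\sigma}{c_2}\,w+\frac{b_1\sqrt d}{c_1}\,u\Big)\,,\qquad o_j=o(w_j^0)\,.$$
The first term memorises the data, and the other two fit the affine part. The approximate solution is $\bar W=W(0)+V$, where
$$V_j=(P-1)z_ju+o_j\,,\qquad V_{j+N}=-o_j\qquad(j\le N)\,.$$
By Lemma~\ref{lem:features}(b) and \eqref{eq:Gamma}, with $x$ as in that lemma,
\begin{equation}\label{eq:V}
\|V_j\|\prec\sqrt{m/n}\prec\eta\sqrt d\,,\qquad|u\cdot o_j|\prec\eta\sqrt{m/n}\,,\qquad|o_j\cdot x|+|(P-1)z_j\,u\cdot x|\prec\nu\,.
\end{equation}

\begin{lemma}\label{lem:ansatz}
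Let $D=\partial_t\bar W-J(\bar W)^\top\bar r+\gamma V$. Uniformly for $t\le L$,
\begin{gather*}
\|F(\bar W;\cdot)-f_\sigma\|_{L^2}\prec\eta\,,\qquad\|y-F(\bar W)-\bar r\|+\|D\|\prec\eta\sqrt m\,,\\
\|V\|^2=m\theta\big(A_h^2\,\E[h^2]+2A^2\big)+N(P-1)^2+O_\prec(\eta m)\,.
\end{gather*}
\end{lemma}
\begin{proof}
Time enters only through a few scalar coefficients, so uniformity in $t$ is automatic. Put $p_j=(P-1)z_j\,u\cdot x$, and let $\phi_j'$, $\phi_j''$ be the derivatives of $\phi$ at $w_j^0\cdot x$. In the Taylor expansion, the terms $(o_j\cdot x)^2$ cancel within each pair of neurons. By \eqref{eq:V},
$$F(\bar W;x)=\frac1{\sqrt n}\sum_{j\le N}\Big(\phi_j'p_j+\tfrac12\phi_j''p_j^2+2\phi_j'\,o_j\cdot x+\phi_j''p_j\,o_j\cdot x\Big)+O_\prec(\sqrt n\,\nu^3)\,,$$
and $\sqrt n\,\nu^3\prec\eta$. We treat the four sums in order.

Given $x$, we have $\E[\phi_j'z_j]=c_2\,u\cdot x$ and $\E[\phi_j''z_j^2]=c_2+O(|u\cdot x|)$. By concentration, the first two sums are $2\kappa(P-1)\xi^2$ and $\kappa(P-1)^2\xi^2$, up to $O_\prec(\eta)$. They add up to $\sigma\xi^2$. Since $\E[\phi_j'\,w_j^0\cdot x]=c_2$, the third sum is $b_0-\sigma+b_1\xi+O_\prec(\eta)$, plus the average in Lemma~\ref{lem:features}(c) with $f=\alpha$. In the fourth, replace $w_j^0$ by $w_j^\perp$ inside $\phi''$ and $o$. By Lemma~\ref{lem:features}(b), this costs $O_\prec(\sqrt n\,\nu^2\eta)$. What is left is linear in the $z_j$, with coefficients independent of them, so it is $O_\prec(\nu^2)$.

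All these quantities have polynomially bounded moments, so bounds that hold w.o.p.\ also hold in mean square. Thus, up to a mean square error $O_\prec(\eta^2)$, the output of $\bar W$ is $f_\sigma$ at a test point and $f_\sigma+\theta\alpha$ on the sample. As $y-f_\sigma-\theta\alpha=\rho_hh+\rho q$, Markov's inequality and Lemma~\ref{lem:data}(b) give the two estimates on $F(\bar W)$.

We turn to $D$. Since $\bar r$ is orthogonal to affine functions, Lemmas~\ref{lem:data}(b) and~\ref{lem:features}(a) give
$$J_0^\top\bar r=J_>^\top\bar r=(\partial_t+\gamma)J_>^\top\alpha+O_\prec(\sqrt d)\,,$$
and $J_>^\top\alpha$ is exactly the part of $V$ that comes from $g_\alpha$. The part that comes from the other two terms of $o$ has norm $O_\prec(\sqrt d)$, as does its time derivative. By Lemma~\ref{lem:data}(c) and \eqref{eq:V}, row $j$ of $(J(\bar W)-J_0)^\top\bar r$ is
$$\mathbf 1_{j\le N}\,\zeta(P-1)z_ju+O_\prec(\eta\sqrt{m/n})\,.$$
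On the other hand $(\partial_t+\gamma)(P-1)z_ju=\zeta Pz_ju$, and $|\zeta z_j|\prec\mu\le\eta\sqrt{m/n}$. Hence $\|D\|\prec\eta\sqrt m$.

Finally, by \eqref{eq:V}, $\|V\|^2=N(P-1)^2+\|J_>^\top\alpha\|^2+O_\prec(\eta m)$. Up to the same error, $\|J_>^\top\alpha\|^2$ equals $\hat\alpha\cdot J_0J_>^\top\alpha$, which is $\theta\|\alpha\|^2$ by Lemma~\ref{lem:features}(c). The last claim follows from the concentration of $\|\alpha\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{lemma}\label{lem:compare}
Suppose that $\partial_tW'=J(W')^\top r'-\gamma(W'-W(0))+D'$. Let $U=W-W'$ and $S=y-F(W')-r'$, and let $r^\circ$ be either $r$ or $r'$. Then
\begin{align*}
\partial_t\|U\|^2+\|r-r'\|^2\le{}&2\sum_ja_jU_j\cdot\big(\nabla G_{r^\circ}(w_j)-\nabla G_{r^\circ}(w_j')\big)-2\gamma\|U\|^2\\
&+2\|U\|\|D'\|+2\|S\|^2+2\|R\|^2\,,
\end{align*}
where $\|R\|\prec\|U\|\big(\max_i\|Ux_i\|/\sqrt n+\mu\|U\|/\sqrt m\big)$.
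\end{lemma}
\begin{proof}
We have $J(W)^\top r-J(W')^\top r'=(J(W)-J(W'))^\top r^\circ+\tilde J^\top(r-r')$, where $\tilde J=J(W')$ if $r^\circ=r$ and $\tilde J=J(W)$ otherwise. In both cases
$$\tilde JU=F(W)-F(W')+R=-(r-r')+S+R\,,$$
with $|R_i|=O(\|Ux_i\|^2/\sqrt n)$. So $2\tilde JU\cdot(r-r')\le-\|r-r'\|^2+2\|S\|^2+2\|R\|^2$, and \eqref{eq:quad} bounds $R$.
\end{proof}

We introduce $m+N$ \textit{auxiliary flows}. Each starts at $W(0)$ and solves \eqref{eq:W} with a modified residual $r'$.

In $W^{(i)}$, for $i\le m$, the $i$-th residual is set to zero. This flow is independent of $x_i$ and obeys \eqref{eq:energy}. Applying $x_i^\top Bx_i\prec\tr B/d$ to $B=\int_0^L(\partial_tW^{(i)})^\top\partial_tW^{(i)}$, we get
\begin{equation}\label{eq:loo}
\sup_{t\le L}\|\Delta W^{(i)}x_i\|\prec\sqrt{m/d}\,.
\end{equation}

In $W^{[j]}$, for $j\le N$, the residual is computed without the outputs of neurons $j$ and $j+N$, although these two neurons still move. The residual $r^{[j]}$ is then independent of $w_j^0$.

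Define
$$\Ee(t)=\delta^6m+\|W(t)-\bar W(t)\|^2+\int_0^t\|r-\bar r\|^2\,,\qquad\vartheta(t)=\sqrt{\Ee(t)/m}\ge\delta^3\,.$$
As $\|V(0)\|\prec\sqrt d$, we have $\Ee(0)\le2\delta^6m$. Let $\bar t\le L$ be the largest time up to which, for all $j$ and all auxiliary flows $W'$,
\begin{equation}\label{eq:boot}
\Ee\le\delta^2m\,,\qquad\|W-W'\|\le\delta^3\sqrt n\,,\qquad\|w_j-w_j'\|\le\delta^3\sqrt d\,,\qquad\|\Delta w_j\|\le\delta^3\sqrt d\,.
\end{equation}
In Steps 1--4 we show that the four inequalities are strict on $[0,\bar t\,]$, so that $\bar t=L$ by continuity.

On this interval, neuron $j$ of $W$, of $\bar W$ and of every $W'$ lies in the ball of radius $2\delta^3\sqrt d$ around $w_j^0$. This ball is contained in $\Gg=\{\chi\le5\delta^3\}$, and by Lemma~\ref{lem:data}(c)
\begin{equation}\label{eq:hess}
\|\nabla^2G_{\bar r}-\zeta uu^\top\|_\op\prec\delta^3\quad\text{on }\Gg\,.
\end{equation}

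\paragraph{Step 1: the auxiliary flows stay close.}
By \eqref{eq:loo} and \eqref{eq:boot}, $\|\Delta Wx_i\|\prec\delta^3\sqrt n$. Since $|F(W;x)|=O(\|\Delta Wx\|)$, it follows with \eqref{eq:V} that
\begin{equation}\label{eq:sup}
\|r-\bar r\|_\infty+\max_i\|(W-\bar W)x_i\|\prec\delta^3\sqrt n\,.
\end{equation}
Let $\ell=\delta^3+\|r-\bar r\|/\sqrt m$. Then \eqref{eq:generic} gives
\begin{equation}\label{eq:ell}
\sup_w\|\nabla^2G_{r-\bar r}(w)\|_\op\prec\ell\,,\qquad\int_0^t\ell\prec\vartheta(t)\le\delta\,.
\end{equation}
Apply Lemma~\ref{lem:compare} to an auxiliary flow, with $r^\circ=r$ and $D'=0$. For $W^{(i)}$, the vector $S$ has a single non-zero entry, and $\|S\|\prec\sqrt{m/d}$ by \eqref{eq:loo}. For $W^{[j]}$, the vector $-S$ is the output of the omitted pair, so
$$\|S\|\prec\nu\|w_j'-w_{j+N}'\|\prec\delta^3\sqrt{m/d}\,.$$
In both cases $\|R\|\prec\delta^3\|W-W'\|$ by \eqref{eq:boot}. Therefore
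$$\partial_t\|W-W'\|^2+\|r-r'\|^2\le\big(2(\zeta-\gamma)_++L^C\ell\big)\|W-W'\|^2+2\|S\|^2\,,$$
and Gr\"onwall's lemma yields
\begin{equation}\label{eq:aux}
\frac{\|W(t)-W'(t)\|^2}{\Gamma(t)^2}+\int_0^t\frac{\|r-r'\|^2}{\Gamma^2}\prec\sup_{[0,t]}\|S\|^2\,.
\end{equation}
By \eqref{eq:Gamma}, $\Gamma\sqrt{m/d}\prec\sqrt{m/d}+\mu\sqrt d\prec\sqrt d$. Thus $\|W-W'\|\prec\sqrt d\le\delta^4\sqrt n$, which improves the second inequality in \eqref{eq:boot}. We also get $\|r-r'\|_\infty+\int_0^t\|r-r'\|\prec\sqrt d$. So \eqref{eq:ell} remains true when $r$ is replaced by $r'$, in the definition of $\ell$ as well.

\paragraph{Step 2: all neurons behave alike.}
Any two points of $\Gg$ are joined within $\Gg$ by a path of length at most a constant times their distance: first adjust $(u\cdot w,\|w^\perp\|)$ linearly, then rotate $w^\perp$. By Lemma~\ref{lem:data}(c), the fields $\nabla G_{\hat h}$ and $\nabla G_{\hat q}-2c_2\mu(u\cdot w)u$ are therefore $O_\prec(\delta^3)$-Lipschitz on $\Gg$. We condition on the data and, by Kirszbraun's theorem, fix extensions of these fields to $\R^d$ with the same Lipschitz constants. Let $H_t$ be their combination with coefficients $\rho_h$ and $\rho$. Let $\Psi_t^\pm[r](w)$ be the solution of
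$$\partial_tv=\pm\big(\zeta(u\cdot v)u+H_t(v)+\nabla G_{r-\bar r}(v)\big)-\gamma(v-w)\,,\qquad v(0)=w\,,$$
and define $\Psi_t^\pm[r']$ likewise. On $\Gg$ the bracket equals $\nabla G_r$. Up to time $\bar t$ we thus have $w_j=\Psi_t^{a_j}[r](w_j^0)$ and $w_j'=\Psi_t^{a_j}[r'](w_j^0)$.

Gr\"onwall's lemma, with \eqref{eq:generic}, \eqref{eq:ell} and \eqref{eq:aux}, gives
\begin{equation}\label{eq:sens}
\sup_w\|\Psi_t^\pm[r](w)-\Psi_t^\pm[r'](w)\|\prec\nu\,\Gamma(t)\int_0^t\frac{\|r-r'\|}\Gamma\prec\begin{cases}\Gamma(t)&\text{for }W^{(i)}\,,\\\delta^3\Gamma(t)&\text{for }W^{[j]}\,,\end{cases}
\end{equation}
because $\nu\sqrt{m/d}=\mu$. As $\Gamma\prec\delta^4\sqrt d$, this improves the third inequality in \eqref{eq:boot}.

Let $P_+=P$, and let $P_-$ solve $\partial_tP_-=-\zeta P_--\gamma(P_--1)$ with $P_-(0)=1$, so that $0\le1-P_-\prec\mu$. For each sign, consider
$$K_1(w)=\|\Psi_t^\pm(w)-w\|\,,\qquad K_2(w)=u\cdot\Psi_t^\pm(w)-P_\pm(t)\,u\cdot w\,,$$
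built from $r$ or from some $r^{[j]}$. By Gr\"onwall's lemma and \eqref{eq:ell}, $\Psi_t^\pm$ and $K_1$ are $O_\prec(\Gamma(t))$-Lipschitz. The function $K_2$ vanishes at $t=0$, and (in the case of $r$) it solves
$$\partial_tK_2=(\pm\zeta-\gamma)K_2\pm u\cdot(H_t+\nabla G_{r-\bar r})\circ\Psi_t^\pm\,.$$
Its Lipschitz constant is therefore $\prec\Gamma(t)\int_0^t\ell\prec\vartheta(t)\Gamma(t)$.

When $K_1$ and $K_2$ are built from $r^{[j]}$, they are independent of $w_j^0$. By Gaussian concentration, w.o.p.\ their values at $w_j^0$ differ from their Gaussian means by at most $L$ times their Lipschitz constants. This event does not refer to $\bar t$. We impose it for all $j$, both signs, and all times in a polynomially fine grid. The resulting bounds extend to all $t\le\bar t$, since there $\|\partial_t\Psi_t^\pm(w)\|\le d^{O(1)}(1+\|w\|)$.

By \eqref{eq:sens}, we may now replace $r^{[j]}$ by $r$, in the values and in the means, at a cost $O_\prec(\delta^3\Gamma)$. The means then no longer depend on $j$. So there are numbers $k_1^\pm(t)$ and $k_2^\pm(t)$ such that, for all $j$ with $a_j=\pm1$,
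\begin{equation}\label{eq:alike}
\|\Delta w_j\|=k_1^\pm+O_\prec(\Gamma)\,,\qquad u\cdot w_j=P_\pm z_j+k_2^\pm+O_\prec(\vartheta\Gamma)\,.
\end{equation}
By \eqref{eq:energy}, some neuron of each sign has $\|\Delta w_j\|\prec\sqrt{m/n}$. Hence, for all $j$,
\begin{equation}\label{eq:move}
\|\Delta w_j\|\prec\sqrt{m/n}+\Gamma\prec\eta\sqrt d\,,
\end{equation}
which improves the fourth inequality in \eqref{eq:boot}.

\paragraph{Step 3: the two halves do not drift apart.}
From now on $U=W-\bar W$. Since the initial output is zero,
$$\sum_ja_j\big(G_\xi(w_j)-G_\xi(w_j^0)\big)=\sum_i\xi_iF(W;x_i)=O_\prec(m)\,.$$
By Lemma~\ref{lem:data}(c) and \eqref{eq:move}, $\nabla G_\xi=\mu\sqrt d\,(c_1u+O_\prec(\eta))$ on the segment from $w_j^0$ to $w_j$. As $c_1\neq0$, we deduce
$$\Big|\sum_ja_j\,u\cdot\Delta w_j\Big|\prec\sqrt{nd}+\eta\sqrt n\,\|\Delta W\|\prec\eta\sqrt{nm}\,.$$
The same bound holds for $V$, by \eqref{eq:V} and $|\sum_{j\le N}z_j|\prec\sqrt n$. Therefore
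\begin{equation}\label{eq:drift}
\Big|\sum_ja_j\,u\cdot U_j\Big|\prec\eta\sqrt{nm}\,.
\end{equation}

\paragraph{Step 4: the flow follows the approximate solution.}
Apply Lemma~\ref{lem:compare} with $W'=\bar W$ and $r^\circ=r'=\bar r$. By \eqref{eq:sup} and \eqref{eq:boot}, $\|R\|\prec\delta\|U\|$. Using \eqref{eq:hess}, Lemma~\ref{lem:ansatz} and $\eta\sqrt m\le\delta\sqrt\Ee$, we obtain
\begin{equation}\label{eq:E}
\partial_t\Ee\le2\zeta\sum_ja_j(u\cdot U_j)^2-2\gamma\|U\|^2+L^C\delta\,\Ee\,.
\end{equation}
We show that the first term is negligible until only a factor $1/\delta$ of amplification remains. If $\Gamma(L)\le1/\delta$, set $t_1=0$. Otherwise let $t_1$ be the first time at which $\Gamma=\delta\,\Gamma(L)$. In this case $P_*\ge2$, so \eqref{eq:Gamma} gives $\Gamma\prec\delta\sqrt{m/n}$ on $[0,t_1]$.

Let $M_\pm$ be the average of $u\cdot U_j$ over the neurons with $a_j=\pm1$. For $t<t_1$, it follows from \eqref{eq:alike}, \eqref{eq:V} and $1-P_-\prec\mu\le\eta\sqrt{m/n}$ that
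$$u\cdot U_j=M_{a_j}+O_\prec\big(\delta\vartheta\sqrt{m/n}\big)\,.$$
Moreover $N|M_+-M_-|\prec\eta\sqrt{nm}$ by \eqref{eq:drift}, and $|M_++M_-|\le2\|U\|/\sqrt n$. Thus
$$\sum_ja_j(u\cdot U_j)^2=N(M_+-M_-)(M_++M_-)+O_\prec(\delta^2\Ee)=O_\prec(\delta\,\Ee)\,.$$
So \eqref{eq:E} gives $\partial_t\Ee\le L^C\delta\,\Ee$ before $t_1$. After $t_1$ it gives $\partial_t\Ee\le(2(\zeta-\gamma)_++L^C\delta)\Ee$. Altogether,
\begin{equation}\label{eq:final}
\Ee(t)\le2\,\Ee(0)\,\Gamma(L)^2/\Gamma(t_1)^2\le4\delta^4m\,.
\end{equation}
This improves the first inequality in \eqref{eq:boot}, and so $\bar t=L$.

\paragraph{Step 5: from weights to outputs.}
We can write $F(W;x)-F(\bar W;x)=\mathsf a(x)+(J_>U)(x)+Q(x)$, where $\mathsf a$ is affine and
$$|Q(x)|=O\big(n^{-1/2}\|Ux\|(\|Ux\|+\|Vx\|)\big)\,.$$
For every matrix $M$ we have $\E\|Mx\|^4=O(\|M\|^4/d^2)$, so \eqref{eq:final} gives $\|Q\|_{L^2}\prec\delta^2$. On the sample, \eqref{eq:quad}, \eqref{eq:sup} and $\|Vx_i\|\prec\sqrt{m/d}$ give $\|Q\|\prec\delta^2\sqrt m$. By Lemma~\ref{lem:features}(a), $J_>U$ obeys the same two bounds. With $e=r-\bar r$, Lemma~\ref{lem:ansatz} now yields
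\begin{equation}\label{eq:affine}
\|F_t-f_\sigma-\mathsf a\|_{L^2}\prec\delta^2\,,\qquad\|e+\mathsf a\|\prec\delta^2\sqrt m\,.
\end{equation}
Since $\bar r\perp\mathsf a$, we get $\|e\|^2=\|r\|^2-\|\bar r\|^2+O_\prec(\delta^2m)$. Next, \eqref{eq:W} gives $\partial_t\|r\|^2\le\gamma^2\|\Delta W\|^2/2\prec m$, and we also have $|\partial_t\|\bar r\|^2|\prec m$. Hence $\|e(t)\|^2\le\|e(t')\|^2+L^C\delta^2m$ for $1\le t\le L$ and $t'\in[t-\delta^2,t]$. Averaging over $t'$ and using \eqref{eq:final},
\begin{equation}\label{eq:point}
\|r(t)-\bar r(t)\|\prec\delta\sqrt m\qquad(1\le t\le L)\,.
\end{equation}
By \eqref{eq:affine} and Lemma~\ref{lem:data}(b), this implies $\|\mathsf a\|_{L^2}\prec\delta$, and the first two estimates of the theorem follow. The third follows from Lemma~\ref{lem:ansatz} and \eqref{eq:final}, and the fourth is \eqref{eq:move}.\qed

\subsection{Proof of Proposition~\ref{prop:late}}\label{app:late}
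Below, $c'$ denotes positive constants that do not depend on $d$. In each case we show that the path after time $L$ has length $o(1)$. This suffices, because $F(W;x)$ is $O(1)$-Lipschitz in $W$.

Suppose first that $\gamma>0$ and $\liminf(\tau-b)>0$, so that $\mu$ is bounded. The analysis of \eqref{eq:ode} in the proof of Theorem~\ref{thm:reg} gives $\sigma=o(1)$ for $t\geq\log^2d$. Hence $\zeta=\gamma b/\tau+o(1)\le\gamma-c'$ on $[L/2,L]$. The Hessian of $m\,\Cc_s$ is
$$J^\top J+\gamma\,\Id-\operatorname{diag}\big(a_j\nabla^2G_r(w_j)\big)\,.$$
By \eqref{eq:hess}, \eqref{eq:ell} and \eqref{eq:point}, it is at least $c'\,\Id$ along the flow on $[L/2,L]$. So $\|\partial_tW(L)\|\le e^{-c'L}$. The Hessian is $d^{O(1)}$-Lipschitz near $W(L)$, so the lower bound persists on a ball of radius $d^{-O(1)}$. In this ball the speed decays exponentially. The flow therefore never leaves the ball, and its remaining length is $O(e^{-c'L})$.

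Now let $\gamma=0$. We claim that $J(W)J(W)^\top\succeq c'\,\Id$ on $[L/2,L]$. Restrict $J(W)$ to the matrices $M$ with $M_{j+N}=-M_j$, for which
$$(J(W)M)_i=\frac1{\sqrt n}\sum_{j\le N}\big(\phi'(w_j\cdot x_i)+\phi'(w_{j+N}\cdot x_i)\big)\,M_j\cdot x_i\,.$$
On $[L/2,L]$, $P$ is exponentially close to $P(L)$, since $\rho\le be^{-\theta t}$. The contributions of $\pm o_j$ cancel to first order, so the bracket equals
$$B_{ij}=\phi'\big((w_j^\perp+P(L)z_ju)\cdot x_i\big)+\phi'(w_j^0\cdot x_i)$$
up to $O(|U_j\cdot x_i|+|U_{j+N}\cdot x_i|)+O_\prec(\nu^2)$. By \eqref{eq:quad}, \eqref{eq:sup} and \eqref{eq:final}, replacing the bracket by $B_{ij}$ changes the operator by $O_\prec(\delta^2+\nu^2\sqrt{m/d})=o(1)$ in norm.

It remains to bound from below the Gram matrix with entries $\frac1n\sum_{j\le N}B_{ij}B_{kj}\,x_i\cdot x_k$. Given the data, it is a sum of independent positive semi-definite matrices of norm $O_\prec(\nu^2)$. As $\phi'$ is bounded and not constant, it has a non-zero coefficient $\hat\phi_l$ in the orthonormal Hermite basis for some $l\ge3$. Let $\tilde x_i=x_i^\perp/\|x_i^\perp\|$. Projecting $B_{ij}$ on the Hermite polynomials of degree $l$ in $w_j^\perp$, we find
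$$\big(\E[B_{ij}B_{kj}]\big)_{ik}\succeq\big(\pi_i\pi_k(\tilde x_i\cdot\tilde x_k)^l\big)_{ik}\,,$$
where $\pi_i=2\hat\phi_l+o(1)$ uniformly in $i$, because $|P(L)\,u\cdot x_i|\prec\eta$. The matrix with entries $(\tilde x_i\cdot\tilde x_k)^l\,x_i\cdot x_k$ has unit diagonal and off-diagonal entries $O_\prec(d^{-2})$, so it is $\Id+o(1)$ in norm. By the Schur product theorem, the expected Gram matrix is at least $c'\,\Id$. The claim now follows from \eqref{eq:chernoff}.

Consequently $\|r(L)\|\le e^{-c'L}$. As $J$ is $d^{O(1)}$-Lipschitz, the lower bound on $JJ^\top$ persists on a ball of radius $d^{-O(1)}$ around $W(L)$. In this ball $\|r\|$ decays exponentially, and $\partial_t\|r\|\le-c'\|\partial_tW\|$. So the remaining length is $O(\|r(L)\|)$, the flow never leaves the ball, and $r\to0$.\qed

\end{document}
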